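# An Accelerated Decentralized Primal-Dual Method with a Rate Set by the Affine-Invariant Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the minimization of a sum of smooth strongly convex functions of $p$ variables over a fixed undirected network. Wang, Wu and Zhang proved that their primal-dual quasi-Newton method needs $O(\kappa_l^2\kappa_g\ln(1/\epsilon))$ iterations, provided its BFGS matrices stay uniformly bounded. Here $\kappa_l$ is at least the condition number $\kappa_f$ of the local functions, and $\kappa_g$ is that of the network. We propose an accelerated method (ADPDM) with a different matrix update, whose boundedness we prove. Its linear rate depends on $\sqrt{\kappa_*}$, where $\kappa_*\le\kappa_f$ is the smallest condition number of the global objective over all linear changes of variables. Up to logarithmic factors independent of $\epsilon$, ADPDM uses
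$$p+\sqrt{\kappa_*\,p\ln(1/\epsilon)}+\sqrt{\kappa_*}\,\ln(1/\epsilon)$$
gradients per node, and $\sqrt{\kappa_g}$ times as many rounds of vector communication. No Lipschitz condition on the Hessians is needed. When $\kappa_*$ exceeds an absolute constant and $p\ge\kappa_*^2$, we show that this gradient count is optimal for deterministic methods up to a logarithmic factor.

## 1 INTRODUCTION

We consider $n\ge2$ nodes of a connected undirected network that jointly solve
$$z^*=\arg\min_{z\in\mathbb R^p}F(z),\qquad F(z)=\frac1n\sum_{i=1}^nf_i(z).\tag{1.1}$$
Each $f_i$ is twice continuously differentiable, $L$-smooth and $\mu$-strongly convex. Node $i$ can evaluate only $\nabla f_i$ and can send messages only to its neighbors. Such problems arise in estimation, control and learning when the data cannot be pooled. We write $\kappa_f=L/\mu$ and let $\kappa_g$ be the condition number of the network.

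First-order methods for (1.1) are well understood. EXTRA [2] and gradient tracking [3] converge linearly with constant stepsizes. In high dimension, $\Omega(\sqrt{\kappa_f\kappa_g}\ln(1/\epsilon))$ gossip rounds are necessary in the worst case [4]. OPAPC [5] attains this bound with $O(\sqrt{\kappa_f}\ln(1/\epsilon))$ gradients. Mudag [6] replaces $\kappa_f$ by the condition number $\kappa_F$ of $F$, at the cost of a logarithmic factor in communication. All these rates deteriorate under a badly scaled change of variables.

Second-order information is the usual remedy. Newton tracking [7] and the method of [8] evaluate Hessians. PD-QN [9] and the damped methods of [10] use quasi-Newton matrices, as does AdaDQN [11] for nonconvex problems. Our starting point is the method DPDM of Wang, Wu and Zhang [1] and its multi-step version GDPDM, which use quasi-Newton information in both the primal and the dual step. Their main result [1, Theorem 3.7] is global linear convergence, with complexity $O(\kappa_l^2\kappa_g\ln(1/\epsilon))$ for DPDM, where $\kappa_l\ge\kappa_f$. It assumes uniform bounds on the BFGS matrices, and its stepsizes depend on those bounds.

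The closest centralized results compete with the best fixed preconditioner. Multidimensional backtracking [12] does so for diagonal matrices up to a factor $O(\sqrt p)$, and unknown diagonal metrics are also treated in [14]. Online scaling [13] asymptotically attains a complexity linear in the optimal condition number. The superlinear bounds of [15, 16] require a Lipschitz Hessian. Cutting-plane methods pay a factor $p$ for each digit of accuracy [17].

Our goal is a decentralized method that provably gains from its matrices under smoothness and strong convexity alone. Our contributions are as follows.

1. We develop ADPDM, which sends only vectors and uses only matrix-vector products and rank-one updates. It converges globally with a linear factor $1-\Omega(1/\sqrt{\kappa_*})$, where $\kappa_*\le\kappa_F\le\kappa_f$ is the affine-invariant condition number. Nothing is assumed about the generated matrices (Theorem 3.5), and $\kappa_*$ need not be known (Corollary 3.6).
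2. We prove a lower bound that matches all three terms of the gradient complexity up to a logarithmic factor (Theorem 4.2). In particular, the cost of learning the metric is not just an additive term of order $p$.
3. For the unmodified DPDM, under the matrix bounds used in [1], we reduce $\kappa_l^2\kappa_g$ to $\kappa_f\kappa_g$ (Proposition 3.7).

We use several known tools: estimate sequences [18], inexact lower models [23], Chebyshev gossip with tracking [4, 6], and the Byrd–Nocedal potential [19]. Our matrix updates are space dilations in the sense of Shor [20], which Gao [21] uses to learn preconditioners for linear systems. The idea of extracting information from a failed progress test appears in [12, 22].

Section 2 develops the method and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 concludes.

### 1.1 Notation

Bold letters denote stacked vectors $\mathbf x=[x_1;\dots;x_n]\in\mathbb R^{np}$, and $\bar x=\frac1n\sum_ix_i$. The orthogonal projector $\Pi$ is given by $(\Pi\mathbf x)_i=x_i-\bar x$. A $p\times p$ matrix acts on a stacked vector block by block. We write $\|z\|_A^2=z^{\mathsf T}Az$, and $A\preceq B$ means that $B-A$ is positive semidefinite. Unmarked norms are Euclidean or spectral.

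## 2 PROBLEM FORMULATION AND ALGORITHM DEVELOPMENT

### 2.1 Problem Formulation

As in [1], let $\tilde W$ be a symmetric doubly stochastic matrix whose off-diagonal entries are positive exactly on the edges. Put $\mathbf Z=(I_n-\tilde W)\otimes I_p$. Let $\rho$ and $\sigma$ be its largest and smallest positive eigenvalues, so that $\kappa_g=\rho/\sigma$. With $f(\mathbf x)=\sum_if_i(x_i)$, problem (1.1) is equivalent to
$$\min f(\mathbf x)\quad\text{s.t.}\quad\mathbf Z^{1/2}\mathbf x=0.$$
Its solution is $\mathbf x^*=[z^*;\dots;z^*]$. We represent a multiplier $\boldsymbol\lambda$ by $\mathbf v=\mathbf Z^{1/2}\boldsymbol\lambda$. The optimal one is $\mathbf v^*=-\nabla f(\mathbf x^*)$, and $\bar v^*=0$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable and $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex with $\mu>0$.

Dividing all $f_i$ by $\mu$, **we take $\mu=1$ and $L=\kappa_f$ throughout.**

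Call a symmetric matrix $A\succ0$ a *$K$-metric* if
$$A\preceq\nabla^2F(z)\preceq KA\quad\text{for all }z.$$
Let $\kappa_*$ be the least $K$ for which a $K$-metric exists. The minimum is attained, since the eigenvalues of a $K$-metric lie in $[1/K,L]$.

The identity is a $\kappa_f$-metric, so $\kappa_*\le\kappa_f$. The gap can be arbitrarily large. Every quadratic problem has $\kappa_*=1$. If $f_i(z)=\sum_j\varphi_{ij}(a_{ij}^{\mathsf T}z)$ with $1\le\varphi_{ij}''\le K$, then $\kappa_*\le K$ however ill-conditioned the data are.

Following [19], define for $B\succ0$
$$\Phi_A(B)=\operatorname{tr}(A^{-1}B)-\ln\det(A^{-1}B)-p\ge0,\qquad D(A)=\Phi_A(I).$$

**Lemma 2.1.** For every $K\ge2\kappa_*$ there is a $K$-metric $A$ with $D(A)\le p\ln(3\kappa_f)$.

*Proof.* Let $A_*$ be a $\kappa_*$-metric. Then $A=(A_*+I)/2$ is a $2\kappa_*$-metric with eigenvalues in $[1/2,\kappa_f]$. An eigenvalue $a$ contributes $1/a+\ln a-1\le1+\ln\kappa_f$ to $D(A)$. ∎

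The nodes start from a common point $z^0$. Let $G=\max_i\|\nabla f_i(z^0)\|$. If $G=0$ then $z^0=z^*$, so assume $G>0$. We call $\mathbf x$ an *$\epsilon$-solution* if $\max_i\|x_i-z^*\|^2\le\epsilon G^2$.

### 2.2 Algorithm Development

The method has three parameters: a target condition number $K\ge1$, a budget $U\ge1$ for matrix updates, and a number $\tau\ge128$ that trades the linear rate against the cost of learning. Set
$$\beta=\frac1{32K},\qquad\theta=\frac1{8\sqrt{K\tau}},\qquad\Lambda=n\kappa_fKU\tau,\qquad\delta=\Lambda^{-8},\qquad q=\lceil5\sqrt{\kappa_g}\ln\Lambda\rceil.$$

**Communication.** Let $P_q$ be the Chebyshev polynomial of degree $q$ for the interval $[\sigma,\rho]$, normalized by $P_q(0)=1$. If $\sigma=\rho$, use $1-s/\rho$ instead. The standard bound is $|P_q|\le2e^{-2q/\sqrt{\kappa_g}}\le\delta$ on $[\sigma,\rho]$. Hence $\mathbf M=P_q(\mathbf Z)$ can be applied in $q$ rounds, preserves averages, and satisfies
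$$\|\mathbf M\|\le1,\qquad\|\Pi\mathbf M\mathbf x\|\le\delta\|\Pi\mathbf x\|.\tag{2.1}$$

All entries of $P_q(I_n-\tilde W)$ are at least $1/n-\delta>0$, so the network has diameter at most $q$. This permits a *relay*. Some nodes propose a vector, and for $q$ rounds each node forwards the lexicographically largest proposal it has seen. Afterwards either all nodes hold the same proposal, or all know that there was none. One scalar relay computes $G$.

**Primal update.** All nodes store the same matrix $B$ and its inverse $H$. Node $i$ also keeps running averages $c_i$ of its query points and $m_i$ of its gradient estimates. The extrapolated point, gradient estimate, step and gradient variation are
$$\begin{aligned}\mathbf y&=\mathbf M\big[(1-\theta)\mathbf x+\theta(\mathbf c-\tau H\mathbf m)\big],&\mathbf g&=\mathbf M\big[\nabla f(\mathbf y)+\mathbf v\big],\\ \mathbf s&=-\beta H\mathbf g,&\mathbf d&=\mathbf M\big[\nabla f(\mathbf y+\mathbf s)-\nabla f(\mathbf y)\big].\end{aligned}\tag{2.2}$$
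The trial point is $\mathbf y+\mathbf s$.

**Dual update.** The dual Newton correction of [1] at a primal point $\hat{\mathbf x}$ is
$$\mathbf Z^{1/2}\big(\mathbf Z^{1/2}(\nabla^2f)^{-1}\mathbf Z^{1/2}\big)^\dagger\mathbf Z^{1/2}\hat{\mathbf x}.$$
If every block of $\nabla^2f$ is replaced by $B/\beta$, this becomes $\beta^{-1}B\Pi\hat{\mathbf x}$. For consensual $\mathbf y$ and $\hat{\mathbf x}=\mathbf y-\beta H(\nabla f(\mathbf y)+\mathbf v)$, it equals $-\Pi(\nabla f(\mathbf y)+\mathbf v)$. Replacing $\Pi$ by $I-\mathbf M$ gives the dual step $\mathbf v^+=\mathbf g-\nabla f(\mathbf y)$, which is a gradient tracking step.

**Matrix update.** The BFGS formula subtracts one rank-one matrix and adds another. We rescale these two terms and apply them separately, without imposing a secant equation. A *flat update* is used when $B$ overestimates the curvature along a vector $r$:
$$B^+=B-\frac{Brr^{\mathsf T}B}{2\|r\|_B^2},\qquad H^+=H+\frac{rr^{\mathsf T}}{\|r\|_B^2}.\tag{2.3}$$
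A *steep update* is used when a gradient variation $d$ is too large for $B$:
$$B^+=B+\frac{dd^{\mathsf T}}{\|d\|_H^2},\qquad H^+=H-\frac{Hdd^{\mathsf T}H}{2\|d\|_H^2}.\tag{2.4}$$
The first halves $\det B$ and gives $B/2\preceq B^+\preceq B$. The second doubles $\det B$ and gives $B\preceq B^+\preceq2B$. The tests that trigger them use a common scalar $R$, which will bound the error.

> **Algorithm 1 (ADPDM).** Input: $z^0,K,U,\tau$.
>
> 1. Set $t=0$, $x_i=c_i=z^0$, $\mathbf m=\mathbf M\nabla f(\mathbf x)$, $\mathbf v=0$, $B=H=I$, $R=\tau G^2$, $u=0$.
> 2. Each node with $\|x_i-c_i\|_B^2>\tau R/4$ proposes $x_i-c_i$. If the relay returns a vector $r$, apply (2.3), set $R\leftarrow5R$ and $u\leftarrow u+\tau/128$, and go to Step 6.
> 3. Compute $\mathbf y,\mathbf g,\mathbf s,\mathbf d$ by (2.2).
> 4. Each node with $(d_i+g_i/2)^{\mathsf T}s_i>\theta R/10$ proposes $d_i$. If the relay returns a vector $d$, apply (2.4), set $u\leftarrow u+1/4$, and go to Step 6.
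> 5. Accept the step: $\mathbf x\leftarrow\mathbf y+\mathbf s$, $\ \mathbf v\leftarrow\mathbf g-\nabla f(\mathbf y)$, $\ \mathbf c\leftarrow(1-\theta)\mathbf c+\theta\mathbf y$, $\ \mathbf m\leftarrow(1-\theta)\mathbf m+\theta\mathbf g$, $\ R\leftarrow(1-\theta/2)R$.
> 6. If $u>U$, abort. Otherwise set $t\leftarrow t+1$ and go to Step 2.

**Remark 1.**

- An iteration uses at most two gradients per node and $5q$ rounds. Each message is one vector in $\mathbb R^p$.
- The remaining local work is $O(p^2)$ per iteration. No function value or Hessian is evaluated, and no matrix is transmitted.

**Quasi-Newton tracking.** Since $\mathbf M$ preserves averages, $\bar v=0$ at all times. Hence $\bar g=\frac1n\sum_i\nabla f_i(y_i)$ and $B\bar s=-\beta\bar g$. As in [1], the average step therefore becomes a centralized variable-metric step for (1.1) as the nodes reach consensus. Lemma 3.2 bounds the deviation at every iteration.

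## 3 CONVERGENCE ANALYSIS

Assumptions 1 and 2 hold throughout this section. A superscript $+$ marks the state after one iteration. We will often use
$$\theta\le\tfrac1{90},\qquad\theta^2\tau=\beta/2,\qquad\theta\ge1/\Lambda,\qquad\Lambda\ge128\,nLU.$$

Let $\mathcal A$ be the set of $A\succ0$ with $A\preceq\nabla^2F(z)$ for all $z$. It contains $I$ and every $K$-metric. Given an affine function $\ell$ with gradient $\bar m$, define
$$\phi(z)=\ell(z)+\frac1{2\tau}\|z-\bar c\|_B^2=\min\phi+\frac1{2\tau}\|z-w\|_B^2,\qquad w=\bar c-\tau H\bar m.\tag{3.1}$$
Our potential function is
$$\Delta=F(\bar x)-\min\phi=F(\bar x)-\ell(\bar c)+\frac\tau2\|\bar m\|_H^2.\tag{3.2}$$
Increasing $B$ cannot increase $\Delta$, so a steep update costs only one iteration. A flat update may multiply the bound on $\Delta$ by five, but it lowers $\Phi_A(B)$ by an amount of order $\tau$.

We call a state *valid* if $u\le U$ and, for some such $\ell$,

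- **(I1)** $F(z)\ge\ell(z)+\frac14\|z-\bar c\|_A^2$ for all $z$ and all $A\in\mathcal A$;
- **(I2)** $\Delta\le R$;
- **(I3)** $\|\bar x-\bar c\|_B^2\le\tau R$;
- **(I4)** $\|\Pi\mathbf x\|,\|\Pi\mathbf c\|,\|\Pi\mathbf m\|\le\sqrt R/\Lambda$ and $\|\mathbf v-\mathbf v^*\|\le\Lambda^2\sqrt R$;
- **(I5)** $\|H\|\le1+u$ and $\|B\|\le1+4Lu$.

In a valid state $\|H\|\le2U\le\Lambda$ and $\|B\|\le5LU\le\Lambda$. We first derive two sets of estimates and then show that validity is preserved.

**Lemma 3.1.** In a valid state, for all $i$ and all $A\in\mathcal A$,
$$\|x_i-c_i\|_A^2\le8R,\qquad\|\bar x-w\|_B^2\le3\tau R,\qquad\tau\|\bar m\|_H^2\le8R,\qquad\|x_i-z^*\|^2\le4\Lambda R.$$

*Proof.* Evaluating (3.1) at $\bar x$ and using (I2) and (I3) gives
$$F(\bar x)-\ell(\bar x)+\frac1{2\tau}\|\bar x-w\|_B^2=\Delta+\frac1{2\tau}\|\bar x-\bar c\|_B^2\le\frac32R.$$
By (I1), this yields the second bound and $\|\bar x-\bar c\|_A^2\le6R$. Since $A\preceq LI$, (I4) gives
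$$\|x_i-c_i\|_A\le(\sqrt6+2\sqrt L/\Lambda)\sqrt R\le\sqrt{8R}.$$
Next, $\tau\|\bar m\|_H=\|\bar c-w\|_B\le(1+\sqrt3)\sqrt{\tau R}$, which is the third bound. It implies $\|\bar m\|^2\le8\Lambda R/\tau\le\Lambda R/16$.

Let $a=\|z^*-\bar c\|$. Apply (I1) with $A=I$ at $z^*$, and use $F(z^*)\le F(\bar x)\le\ell(\bar c)+R$. This gives $a^2/4\le R+\|\bar m\|a$, so
$$a\le4\|\bar m\|+2\sqrt R\le(\sqrt\Lambda+2)\sqrt R.$$
Thus $\|x_i-z^*\|\le(\Lambda^{-1}+\sqrt6+\sqrt\Lambda+2)\sqrt R\le2\sqrt{\Lambda R}$. ∎

**Lemma 3.2.** Compute (2.2) in a valid state, and put
$$e=\bar g-\nabla F(\bar y),\qquad\hat d=\nabla F(\bar y+\bar s)-\nabla F(\bar y).$$
For every $i$, each of the quantities
$$|d_i^{\mathsf T}s_i-\hat d^{\mathsf T}\bar s|,\qquad|g_i^{\mathsf T}s_i-\bar g^{\mathsf T}\bar s|,\qquad\|d_i-\hat d\|^2,\qquad\|e\|^2+\|e\|\|\bar s\|$$
is at most $\theta R/20$. If the step is accepted, the new state satisfies (I4).

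*Proof.* By (2.1) and (I4),
$$\|\Pi\mathbf y\|\le\delta(1+2\theta\tau U)\sqrt R/\Lambda\le\delta\sqrt R.$$
Since $\bar y=\bar x-\theta(\bar x-w)$, Lemma 3.1 gives $\|\bar y-z^*\|\le2\sqrt{\Lambda R}+\theta\sqrt{3\Lambda\tau R}\le3\sqrt{\Lambda R}$. Therefore $\|\mathbf y-\mathbf x^*\|\le(3\sqrt{n\Lambda}+\delta)\sqrt R\le\Lambda\sqrt R$, and
$$\|\nabla f(\mathbf y)+\mathbf v^*\|\le L\Lambda\sqrt R\le\Lambda^2\sqrt R/128.\tag{3.3}$$
With (I4), this gives $\|\mathbf g\|\le2\Lambda^2\sqrt R$ and $\|\Pi\mathbf g\|\le2\delta\Lambda^2\sqrt R$. Since $\beta L\|H\|\le\Lambda/2$, we obtain
$$\|\mathbf g\|,\ L\|\mathbf s\|,\ \|\mathbf d\|\le\Lambda^3\sqrt R,\qquad\|\Pi\mathbf g\|,\ L\|\Pi\mathbf s\|,\ \|\Pi\mathbf d\|\le\delta\Lambda^3\sqrt R.$$
Lipschitz continuity gives $\|e\|\le L\|\Pi\mathbf y\|$ and $\|\bar d-\hat d\|\le L(2\|\Pi\mathbf y\|+\|\Pi\mathbf s\|)$.

Consequently $e$, $g_i-\bar g$, $s_i-\bar s$ and $d_i-\hat d$ have norm at most $3\delta\Lambda^3\sqrt R$, while $g_i$, $d_i$ and $\bar s$ have norm at most $\Lambda^3\sqrt R$. Each of the four quantities is therefore at most
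$$6\delta\Lambda^6R=6R/\Lambda^2\le\theta R/20.$$

Now suppose the step is accepted. The norms of $\Pi(\mathbf y+\mathbf s)$, $\Pi\mathbf y$ and $\Pi\mathbf g$ are at most $\sqrt R/(2\Lambda)$. So those of $\Pi\mathbf x^+$, $\Pi\mathbf c^+$ and $\Pi\mathbf m^+$ are at most $(1-\theta/2)\sqrt R/\Lambda\le\sqrt{R^+}/\Lambda$. Finally, $\bar v^+=\bar v^*=0$ gives
$$\mathbf v^+-\mathbf v^*=\Pi\mathbf g-\Pi(\nabla f(\mathbf y)+\mathbf v^*).$$
By (3.3), its norm is at most $(2\delta+1/128)\Lambda^2\sqrt R\le\Lambda^2\sqrt{R^+}$. ∎

**Lemma 3.3.** An accepted step takes a valid state to a valid state.

*Proof.* Condition (I5) is unchanged, and (I4) follows from Lemma 3.2.

*Condition (I1).* Let $\ell_y(z)=F(\bar y)-\|e\|^2+\bar g^{\mathsf T}(z-\bar y)$. For $A\in\mathcal A$ we have $\nabla^2F\succeq(A+I)/2$. Together with $e^{\mathsf T}(z-\bar y)\le\|e\|^2+\frac14\|z-\bar y\|^2$, this gives
$$F(z)\ge\ell_y(z)+\tfrac14\|z-\bar y\|_A^2.$$
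The function $\ell^+=(1-\theta)\ell+\theta\ell_y$ has gradient $\bar m^+$. It satisfies (I1) by convexity of $\|\cdot\|_A^2$.

*Condition (I2).* No node made a proposal in Step 2, so $\|\bar x-\bar c\|_B\le\frac12\sqrt{\tau R}$. By Lemma 3.1,
$$\|\bar y-\bar c\|_B^2\le(\tfrac12+\sqrt3\,\theta)^2\tau R\le0.28\,\tau R.\tag{3.4}$$
We also have $\|z-\bar c^+\|_B^2\ge(1-\theta)\|z-\bar c\|_B^2-\theta\|\bar y-\bar c\|_B^2$. Hence
$$\phi^+\ge(1-\theta)\phi+\theta\ell_y-0.14\,\theta R.$$
Minimizing the right side by means of (3.1) yields
$$\min\phi^+\ge(1-\theta)\min\phi+\theta\ell_y(w)-\frac{\theta^2\tau}{2(1-\theta)}\|\bar g\|_H^2-0.14\,\theta R.$$
Now $\min\phi\ge F(\bar x)-R\ge\ell_y(\bar x)-R$ and $\bar y=(1-\theta)\bar x+\theta w$. Thus
$$\min\phi^+\ge F(\bar y)-\|e\|^2-0.3\,\beta\|\bar g\|_H^2-(1-0.86\,\theta)R.\tag{3.5}$$

No node made a proposal in Step 4, so Lemma 3.2 gives $(\hat d+\bar g/2)^{\mathsf T}\bar s\le0.175\,\theta R$. By convexity,
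$$F(\bar x^+)-F(\bar y)\le\nabla F(\bar x^+)^{\mathsf T}\bar s=(\hat d+\bar g-e)^{\mathsf T}\bar s\le-\tfrac\beta2\|\bar g\|_H^2+0.175\,\theta R+\|e\|\|\bar s\|.$$
Combine this with (3.5), Lemma 3.2 and $\beta\|\bar g\|_H^2=\|\bar s\|_B^2/\beta\ge32\|\bar s\|_B^2$. We get
$$\Delta^++6\|\bar s\|_B^2\le(1-0.635\,\theta)R\le R^+,\tag{3.6}$$
which proves (I2).

*Condition (I3).* Let $a=\|\bar x^+-\bar c^+\|_B^2$. Since $F\ge\ell^+$, we have $\Delta^+\ge F(\bar x^+)-\phi^+(\bar x^+)\ge-a/(2\tau)$. Also $\bar x^+-\bar c^+=(1-\theta)(\bar y-\bar c)+\bar s$. By (3.4) and (3.6),
$$a\le0.56\,\tau R+2\|\bar s\|_B^2\le0.56\,\tau R+\frac R3+\frac a{6\tau}.$$
Since $\tau\ge128$, this gives $a\le0.57\,\tau R\le\tau R^+$. ∎

The next lemma shows that a matrix update makes progress towards all $K$-metrics at once.

**Lemma 3.4.** A flat or steep update from a valid state preserves (I1)–(I5). For every $K$-metric $A$, it does not increase $\Phi_A(B)+u$.

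*Proof.* We keep $\ell$. The vectors $\mathbf x,\mathbf c,\mathbf m,\mathbf v$ do not change and $R$ does not decrease, so (I1) and (I4) persist.

*Flat update.* Condition (I3) persists because $B^+\preceq B$. Since $H^+\preceq2H$, (3.2) and Lemma 3.1 give $\Delta^+\le R+4R=R^+$.

By the test in Step 2 and Lemma 3.1,
$$\|r\|_A^2\le\frac{32}\tau\|r\|_B^2\quad\text{for all }A\in\mathcal A.$$
Taking $A=I$ gives $\|H^+\|\le\|H\|+1$, which proves (I5). The Cauchy–Schwarz inequality $\|r\|_B^4\le\|Br\|_{A^{-1}}^2\|r\|_A^2$ gives
$$\Phi_A(B^+)-\Phi_A(B)=-\frac{\|Br\|_{A^{-1}}^2}{2\|r\|_B^2}+\ln2\le-\frac\tau{64}+\ln2\le-\frac\tau{128}.$$

*Steep update.* Condition (I2) persists because $H^+\preceq H$. Step 2 produced no proposal, so $\|\bar x-\bar c\|_{B^+}^2\le2\cdot\tau R/4$, which proves (I3).

Let $d=d_i$ be the relayed vector and put $\omega=d_i^{\mathsf T}s_i$. Since $g_i=-Bs_i/\beta$, the test in Step 4 reads
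$$\omega>\frac{\theta R}{10}+\frac{\|s_i\|_B^2}{2\beta}.$$
Hence $\omega^2\le\|d\|_H^2\|s_i\|_B^2\le2\beta\omega\|d\|_H^2$, that is, $\|d\|_H^2\ge16K\omega>0$.

Let $C$ be any symmetric matrix with $\nabla^2F\preceq C$ everywhere. We have $\hat d=\hat C\bar s$ for an averaged Hessian $\hat C$ with $I\preceq\hat C\preceq C$. Therefore
$$\|\hat d\|_{C^{-1}}^2\le\hat d^{\mathsf T}\bar s\le\omega+\theta R/20\le\tfrac32\omega.$$
By Lemma 3.2 again,
$$\|d\|_{C^{-1}}^2\le3\omega+2\|d-\hat d\|^2\le4\omega\le\frac{\|d\|_H^2}{4K}.$$
Taking $C=LI$ gives $\|B^+\|\le\|B\|+L$, which proves (I5). Taking $C=KA$ gives
$$\Phi_A(B^+)-\Phi_A(B)=\frac{\|d\|_{A^{-1}}^2}{\|d\|_H^2}-\ln2\le\frac14-\ln2\le-\frac14.\qquad∎$$

Combining these lemmas gives the main result.

**Theorem 3.5.** Let Assumptions 1 and 2 hold. Let $z^0\in\mathbb R^p$, $K\ge1$, $U\ge1$ and $\tau\ge128$ be arbitrary.

(a) As long as Algorithm 1 has not aborted, $(5\kappa_fU)^{-1}I\preceq H^t\preceq2UI$, $\ \|\mathbf v^t-\mathbf v^*\|^2\le\Lambda^4R^t$, and
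$$\max_i\|x_i^t-z^*\|^2\le4\Lambda R^t\le4\Lambda\tau G^2\exp\Big(\frac{207\,u^t}\tau-\frac{t-4u^t}{16\sqrt{K\tau}}\Big).\tag{3.7}$$

(b) If some $K$-metric $A$ has $D(A)\le U$, then the algorithm never aborts, and $u^t\le D(A)$ for all $t$.

In particular, with $K=2\kappa_*$, $U=p\ln(3\kappa_f)$ and $\tau=128$, the iterates converge R-linearly from every starting point, with factor $\exp(-1/(256\sqrt{\kappa_*}))$ for the squared error.

*Proof.* Initially let $\ell$ be the linearization of $F$ at $z^0$. Conditions (I1), (I3) and (I5) are clear, and $\Delta=\frac\tau2\|\nabla F(z^0)\|^2\le R$. Strong convexity gives $\|z^0-z^*\|\le G$, so $\|\mathbf v^*\|\le2\sqrt nLG$. Together with $\|\Pi\mathbf m\|\le\delta\sqrt nG$, this proves (I4).

By Lemmas 3.3 and 3.4, every state before an abort is valid. This gives the bounds on $H^t$ and $\mathbf v^t$, and Lemma 3.1 gives the first inequality in (3.7).

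Suppose the first $t$ iterations contain $N_1$ flat and $N_2$ steep updates. Then $N_1\le128u^t/\tau$, $\ N_1+N_2\le4u^t$, and
$$R^t=\tau G^2\,5^{N_1}(1-\theta/2)^{t-N_1-N_2}.$$
Since $128\ln5<207$, the second inequality follows.

For (b), Lemma 3.4 shows that after any iteration started in a valid state, $u\le\Phi_A(B)+u\le D(A)\le U$. Hence Step 6 never aborts. The last assertion follows from Lemma 2.1. ∎

**Corollary 3.6.** Let $0<\epsilon<1$ and $K\le8\kappa_f$. Put
$$E=\ln(3n\kappa_fU/\epsilon),\qquad\tau=128(1+U/E),$$
and stop Algorithm 1 once $4\Lambda R\le\epsilon G^2$. Then it aborts or returns an $\epsilon$-solution within
$$O\big(U+\sqrt{KUE}+\sqrt K\,E\big)\tag{3.8}$$
iterations, each using $O(\sqrt{\kappa_g}\ln(3n\kappa_fU))$ rounds. Moreover:

1. It does not abort if some $K$-metric has $D(A)\le U$. This holds for $K=\kappa_f$ and $U=1$. It also holds for $K\ge2\kappa_*$ and $U=p\ln(3\kappa_f)$.
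2. If $\kappa_*$ is unknown, take $U=p\ln(3\kappa_f)$ and try $K=1,4,16,\dots$, restarting after each abort. An $\epsilon$-solution is found within a total of $O\big(U\ln(2\kappa_*)+\sqrt{\kappa_*UE}+\sqrt{\kappa_*}\,E\big)$ iterations.

*Proof.* Since $E\ge1$, we have $\tau\le256U$. Hence $\ln\Lambda=O(\ln(3n\kappa_fU))$ and $\ln(4\Lambda\tau/\epsilon)=O(E)$. By (3.7) with $u^t\le U$, the stopping test holds once
$$t\ge4U+16\sqrt{K\tau}\,\big(207U/\tau+\ln(4\Lambda\tau/\epsilon)\big).$$
The right side has the order (3.8). Item 1 follows from Theorem 3.5(b), $D(I)=0$ and Lemma 2.1. In item 2 the last value of $K$ is below $8\kappa_*$, and we sum (3.8) over the geometric sequence. ∎

For a fair comparison, we also sharpen the analysis of GDPDM itself. Let
$$\tilde L_\alpha(\mathbf x,\boldsymbol\lambda)=f(\mathbf x)+\boldsymbol\lambda^{\mathsf T}\mathbf Z^{1/2}\mathbf x+\tfrac\alpha2\|\mathbf x\|_{\mathbf Z}^2,\qquad\mathcal G(\boldsymbol\lambda)=\min_{\mathbf x}\tilde L_\alpha(\mathbf x,\boldsymbol\lambda),$$
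and put $\mathcal L=L+\alpha\rho$ and $\kappa_l=\mathcal L/\mu$. An iteration of GDPDM makes $S$ steps $\mathbf x\leftarrow\mathbf x-\mathbf N\nabla_{\mathbf x}\tilde L_\alpha$, followed by $\boldsymbol\lambda\leftarrow\boldsymbol\lambda+\mathbf P\mathbf Z^{1/2}\mathbf x$. The symmetric matrices $\mathbf N$ and $\mathbf P$ vary from step to step. The analysis in [1] rests on bounds
$$0\prec\beta_1I\preceq\mathbf N\preceq\beta_2I,\qquad0\prec\gamma_1I\preceq\mathbf P\preceq\gamma_2I,\tag{3.9}$$
and uses the gaps $\Delta_{\mathbf x}=\tilde L_\alpha(\mathbf x,\boldsymbol\lambda)-\mathcal G(\boldsymbol\lambda)$ and $\Delta_{\boldsymbol\lambda}=\max\mathcal G-\mathcal G(\boldsymbol\lambda)$.

**Proposition 3.7.** If (3.9) holds with $\beta_2\le1/\mathcal L$ and $\gamma_2\le\alpha/2$, each iteration of GDPDM multiplies $\Delta_{\mathbf x}+3\Delta_{\boldsymbol\lambda}$ by at most
$$\max\Big\{1-\frac{4\gamma_1\sigma}{3\mathcal L},\ \Big(1+\frac{4\gamma_2}\alpha\Big)(1-\beta_1\mu)^S\Big\}.$$

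*Proof.* Let $\eta=\tilde L_\alpha(\mathbf x^+,\boldsymbol\lambda)-\mathcal G(\boldsymbol\lambda)$. The descent lemma and strong convexity give $\eta\le(1-\beta_1\mu)^S\Delta_{\mathbf x}$.

Put $\mathbf b=\mathbf Z^{1/2}\mathbf x^+$ and $\mathbf a=\nabla\mathcal G(\boldsymbol\lambda)=\mathbf Z^{1/2}\arg\min\tilde L_\alpha(\cdot,\boldsymbol\lambda)$. Since $\nabla^2_{\mathbf{xx}}\tilde L_\alpha\succeq\alpha\mathbf Z$, we have $\|\mathbf b-\mathbf a\|^2\le2\eta/\alpha$.

The matrix $-\nabla^2\mathcal G=\mathbf Z^{1/2}(\nabla^2f+\alpha\mathbf Z)^{-1}\mathbf Z^{1/2}$ lies between $\mathbf Z/\mathcal L$ and $I/\alpha$, and $\mathcal G$ is constant along the null space of $\mathbf Z$. Hence $\|\mathbf a\|^2\ge2\sigma\Delta_{\boldsymbol\lambda}/\mathcal L$. The dual gain $\xi=\mathcal G(\boldsymbol\lambda^+)-\mathcal G(\boldsymbol\lambda)$ satisfies
$$\xi\ge\mathbf a^{\mathsf T}\mathbf P\mathbf b-\frac{\|\mathbf P\mathbf b\|^2}{2\alpha}\ge\tfrac12\|\mathbf a\|_{\mathbf P}^2+\tfrac14\|\mathbf b\|_{\mathbf P}^2-\tfrac12\|\mathbf b-\mathbf a\|_{\mathbf P}^2.$$
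Substituting into the identity $\Delta_{\mathbf x}^++3\Delta_{\boldsymbol\lambda}^+=\eta+3\Delta_{\boldsymbol\lambda}+\|\mathbf b\|_{\mathbf P}^2-4\xi$ proves the claim. ∎

Take $S=1$, $\alpha=L/\rho$, $\beta_2=1/\mathcal L$ and $\gamma_2=\alpha\beta_1\mu/8$. Treating $\beta_2/\beta_1$ and $\gamma_2/\gamma_1$ as constants, as the complexity bound in [1] does, we obtain $O(\kappa_f\kappa_g\ln(1/\epsilon))$ iterations.

**Remark 2.** Table 1 compares the bounds. Logarithmic factors other than $E\approx\ln(1/\epsilon)$ are omitted.

*Table 1: Complexity under Assumptions 1 and 2.*

| Method | Extra hypothesis | Gradients per node | Rounds |
|---|---|---|---|
| DPDM [1] | bounded matrices | $\kappa_l^2\kappa_gE$ | $\kappa_l^2\kappa_gE$ |
| DPDM, Proposition 3.7 | bounded matrices | $\kappa_f\kappa_gE$ | $\kappa_f\kappa_gE$ |
| OPAPC [5] | none | $\sqrt{\kappa_f}E$ | $\sqrt{\kappa_f\kappa_g}E$ |
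| Mudag [6] | none | $\sqrt{\kappa_F}E$ | $\sqrt{\kappa_F\kappa_g}E$ |
| ADPDM | none | $\mathcal N=p+\sqrt{\kappa_*pE}+\sqrt{\kappa_*}E$ | $\sqrt{\kappa_g}\,\mathcal N$ |

With $K=\kappa_f$ and $U=1$, ADPDM recovers the dimension-free bounds of [5] up to logarithms. There is no conflict with the lower bound of [4], which requires the dimension to be large compared with the number of iterations.

Intermediate choices can also be dimension-free. Suppose $F$ is quadratic and all but one of its Hessian eigenvalues lie in $[1,2]$. Then $F$ has a $2$-metric with $D(A)\le\ln\kappa_f$, and (3.8) becomes $O(\ln(n\kappa_f/\epsilon))$.

Preconditioning with the exact Hessian at one point does not give our rate. In general it guarantees only the condition number $\kappa_*^2$, and hence $O(\kappa_*E)$ accelerated iterations.

## 4 LOWER COMPLEXITY BOUND

We now show that all three terms of the gradient count are needed. We use the classical resisting oracle and tridiagonal matrix [18, 24], placed at a sequence of nested scales; see [17, 24] for other nested constructions. The new difficulty is to make all scales share one $K$-metric while each has its own directions of small curvature. Symbols introduced here are local to this section.

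The first lemma changes the Hessian of a quadratic inside a ball. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define $h$ by $h''=\chi$ and $h(0)=h'(0)=0$. Let $b\ge16$ and $\|a\|\le1$, and let $X,X'$ be symmetric with eigenvalues in $[1/b,b]$. Put $\varrho=C_0b^4$ and
$$\psi(z)=16b^2\,h\Big(\frac{\|z\|_{X'}}{4b}\Big)-h(\|z\|_X)-a^{\mathsf T}z,\qquad\Gamma_{X,X',a}(z)=\chi\Big(\frac{2\|z\|}\varrho\Big)\psi(z).$$

**Lemma 4.1.** For a large enough absolute constant $C_0$, the smooth function $\Gamma=\Gamma_{X,X',a}$ has the following properties.

(a) It vanishes for $\|z\|\ge\varrho$. For $\|z\|\le b^{-1/2}$, we have $\frac12\|z\|_X^2+\Gamma(z)=\frac12\|z\|_{X'}^2-a^{\mathsf T}z$.

(b) For every $z$, the matrix $X+\nabla^2\Gamma(z)$ is at most $\frac32(X+X')$, and it dominates $X/2$ or $X'$.

(c) $\Gamma(z)$ and $\nabla\Gamma(z)$ depend on $X'$ only through $X'z$.

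*Proof.* Smoothness, (a) and (c) follow from the definition, since $h(s)=s^2/2$ on $[0,1]$.

The Hessian of $h(\|z\|)$ has eigenvalues $h''(\|z\|)$ and $h'(\|z\|)/\|z\|$, and $0\le h'(s)\le\min\{s,2\}$. So the Hessian of $h(\|z\|_X)$ lies between $0$ and $\min\{1,2/\|z\|_X\}X$. Likewise, the Hessian of the first term of $\psi$ lies between $0$ and $\min\{1,8b/\|z\|_{X'}\}X'$, and it equals $X'$ when $\|z\|_{X'}\le4b$.

For $\|z\|\le\varrho/2$ we have $\Gamma=\psi$, so $X+\nabla^2\Gamma\preceq X+X'$. If $\|z\|_X\le4$, then $\|z\|_{X'}\le4b$ and $X+\nabla^2\Gamma\succeq X'$. Otherwise $X+\nabla^2\Gamma\succeq X/2$.

For $\varrho/2\le\|z\|\le\varrho$, the same estimates give
$$|\psi|=O(b^{3/2}\varrho),\qquad\|\nabla\psi\|=O(b^{3/2}),\qquad\|\nabla^2\psi\|=O(b^{5/2}/\varrho).$$
By the product rule, $\|\nabla^2\Gamma\|=O(b^{5/2}/\varrho)\le1/(2b)$ for large $C_0$. Thus $X/2\preceq X+\nabla^2\Gamma\preceq3X/2$ there. ∎

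**Theorem 4.2.** There are absolute constants $c_0,C>0$ with the following property. Let $K\ge4000$, $p\ge K^2$ and $0<\epsilon\le(np)^{-C}$, and put $\hat E=\ln(1/\epsilon)/\ln K$. Consider any deterministic method that accesses the $f_i$ through values and gradients, with unrestricted communication and $z^0=0$. There is an instance satisfying Assumptions 1 and 2 with $\mu=1$, $L=np^3$ and $\kappa_*\le K$ on which the method needs at least
$$c_0\Big(p+\sqrt{Kp\hat E}+\sqrt K\,\hat E\Big)$$
queries to $f_1$ to return an $\epsilon$-solution.

*Proof.* **Reduction.** We construct smooth functions $\hat F$ with Hessian eigenvalues in $[p^{-2},p]$ and $\|\nabla\hat F(0)\|=1$. We then take
$$f_1=np^2\hat F-\tfrac{n-1}2\|z\|^2,\qquad f_i=\tfrac12\|z\|^2\quad(i\ge2).$$
These functions satisfy the assumptions, with $F=p^2\hat F$ and $G=np^2$. The method can be regarded as a single algorithm querying $\hat F$.

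For $C\ge8$, an $\epsilon$-solution has $\|x_1-z^*\|\le\epsilon^{1/4}$. We count the output $x_1$ as a last query, repeated if necessary. For each of the three terms separately, it suffices to keep that order of queries farther than $\epsilon^{1/4}$ from $z^*$.

**The resisting oracle.** For $k\ge1$ and $N\ge2$, let $Q=k\cdot\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{N\times N}$ and $T=N^2/k$. For $i\le j$ we have $(Q^{-1})_{ij}=i(N+1-j)/(k(N+1))$. Therefore
$$\|Q\|\le4k,\qquad\operatorname{tr}Q^{-1}\le T,\qquad(Q^{-1})_{1N}=\frac1{k(N+1)}.$$
For orthonormal $V=[a_1,\dots,a_N]$, let $X=VQV^{\mathsf T}+I-VV^{\mathsf T}$.

Suppose vectors $\xi_1,\dots,\xi_{N-1}$ arrive one at a time. Choose $a_1$ first. When $\xi_l$ arrives, choose $a_{l+1}$ orthogonal to $a_1,\dots,a_l,\xi_1,\dots,\xi_l$, which is possible if $2N\le p$. Then $V^{\mathsf T}\xi_l$ is supported on the first $l$ coordinates. So $X\xi_l$ is determined by $a_1,\dots,a_{l+1}$ and can be returned at once. At the end,
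$$a_N^{\mathsf T}\xi_l=0\quad(l<N),\qquad a_N^{\mathsf T}X^{-1}a_1=\frac1{k(N+1)}.\tag{4.1}$$

**The term $p$.** Take $k=1$, $N=\lfloor p/2\rfloor$ and $\hat F=\frac12\|z\|_X^2-a_1^{\mathsf T}z$, with the queries as the $\xi_l$. Here $\kappa_*=1$. By (4.1), the first $N-1$ queries are at distance at least $1/p>\epsilon^{1/4}$ from $z^*$.

**Nested stages.** From now on let $k=K/1000$, $b=4k$ and $2\le N\le k$. Then $X$ has eigenvalues in $[1/b,b]$. Start from $\hat F_0=\frac12\|z-o_0\|^2$ with $\|o_0\|=1$, and put $r_0=1/2$.

Before stage $j$, we maintain that $\hat F_{j-1}$ equals $\frac12\|z-o_{j-1}\|^2$ plus a constant on the closed ball of radius $r_{j-1}$ about $o_{j-1}$. We also maintain that this ball contains no earlier query.

Put $\lambda=r_{j-1}/\varrho$. Answer the next $N-1$ queries according to
$$\hat F_{j-1}(z)+\lambda^2\,\Gamma_{I,X_j,b^{-2}a_1}\big((z-o_{j-1})/\lambda\big).\tag{4.2}$$
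Here $V_j=[a_1,\dots,a_N]$ and $X_j$ are built by the resisting oracle, with $\xi_l$ equal to the $l$-th query of the stage minus $o_{j-1}$. Lemma 4.1(c) makes this possible.

On the ball of radius $\lambda b^{-1/2}$ about $o_{j-1}$, the function (4.2) is a quadratic with Hessian $X_j$ and minimizer
$$o_j=o_{j-1}+\lambda b^{-2}X_j^{-1}a_1.$$
Since $\|o_j-o_{j-1}\|\le\lambda/b$, this ball contains the ball of radius $\lambda b^{-4}$ about $o_j$. By (4.1) and $k(N+1)<b^2$, the smaller ball contains no query made so far.

Put $\lambda'=\lambda b^{-4}/\varrho$, and obtain $\hat F_j$ by adding $\lambda'^2\,\Gamma_{X_j,I,0}((z-o_j)/\lambda')$ to (4.2). This changes no earlier answer. It restores the maintained properties with
$$r_j=\lambda'b^{-1/2}\ge K^{-C_1}r_{j-1},$$
where $C_1$ is an absolute constant.

Run $J=\lfloor\hat E/(5C_1+5)\rfloor$ stages and set $\hat F=\hat F_J$. For large $C$ we have $J\ge1$, so $J=\Theta(\hat E)$. By Lemma 4.1(b), every Hessian of $\hat F$ satisfies, for some $j$,
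$$\nabla^2\hat F\preceq\tfrac32(I+X_j),\qquad\text{and}\qquad\nabla^2\hat F\succeq\tfrac12I\ \text{ or }\ \nabla^2\hat F\succeq\tfrac12X_j.\tag{4.3}$$
Its eigenvalues therefore lie in $[1/(2b),3b]\subset[p^{-2},p]$. Also $\nabla\hat F(0)=-o_0$ and $z^*=o_J$. All $J(N-1)$ queries are farther from $z^*$ than $r_J\ge\epsilon^{1/5}>\epsilon^{1/4}$. It remains to choose $N$ so that $\kappa_*\le K$.

**The term $\sqrt K\hat E$.** Take $N=\lfloor\sqrt k\rfloor$. Then $T\le1$, so $I\preceq X_j\preceq4kI$. By (4.3), $\kappa_*\le15k\le K$.

**The middle term.** If $J<p/k$ or $J>p/32$, this term is at most a constant times one of the other two. Otherwise take $N=\lfloor\sqrt{kp/(8J)}\rfloor$. Since $p\ge k^2$,
$$\sqrt k\le N\le k\le J,\qquad1\le T\le k,\qquad T(J+N)\le p/4,$$
and $J(N-1)=\Omega(\sqrt{KpJ})$.

Let $Y_j=V_jQ^{-1}V_j^{\mathsf T}$. Write $Y_{<j}$ and $Y_{>j}$ for the sums over earlier and later stages, and $Y$ for the total. In stage $j$, we also require the vectors $a_l$ to be orthogonal to all eigenvectors of $Y_{<j}$ with eigenvalue above $1$. These span a space of dimension at most $\operatorname{tr}Y_{<j}\le JT$. The requirement gives
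$$V_j^{\mathsf T}Y_{<j}V_j\preceq I.\tag{4.4}$$

Each $a_l$ can still be chosen in a subspace of dimension $m\ge p-2N-JT\ge p/2$. Choose it as $m^{-1/2}\sum_i\pm e_i$, where $(e_i)$ is an orthonormal basis of that subspace and the signs are independent and uniform.

Let $w$ be a unit vector determined before stage $i$, and condition on the history before that stage. Using $\cosh s\le e^{s^2/2}$ and conditioning successively on $a_1,a_2,\dots$, we get
$$\mathbb E\exp(\gamma^{\mathsf T}V_i^{\mathsf T}w)\le\exp(\|\gamma\|^2/p)\quad\text{for all }\gamma\in\mathbb R^N.$$
Average this over a centered Gaussian $\gamma$ with covariance $\frac p{4T}Q^{-1}$. Since $\operatorname{tr}Q^{-1}\le T$,
$$\mathbb E\exp\Big(\frac p{8T}w^{\mathsf T}Y_iw\Big)\le\det\Big(I-\frac{Q^{-1}}{2T}\Big)^{-1/2}\le\sqrt2.$$
Consequently, for $j\ge0$ and a unit vector $w$ determined by the end of stage $j$,
$$\Pr\{w^{\mathsf T}Y_{>j}w>s\}\le\exp\big(J-ps/(8T)\big).\tag{4.5}$$

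The unit sphere of an $m$-dimensional space has a $\frac14$-net of at most $9^m$ points. The norm of a symmetric form is at most twice its largest absolute value on such a net [25, Lemmas 5.2 and 5.4]. Apply (4.5) with $s=8$ to a net in the range of each $V_j$. Apply it also with $j=0$ and $s=32T$ to a net in $\mathbb R^p$. The total failure probability is at most
$$J\,9^Ne^{J-4(J+N)}+9^pe^{J-4p}<1.$$
Hence some choice of signs gives
$$V_j^{\mathsf T}Y_{>j}V_j\preceq16I\quad\text{for all }j,\qquad\|Y\|\le64T.\tag{4.6}$$

Fix that choice and let $A=(I+Y)^{-1}$. Then $A\preceq I\preceq65kA$. Also $X_j^{-1}\preceq I+Y_j$ gives $A\preceq X_j$.

By (4.4) and (4.6), $V_j^{\mathsf T}A^{-1}V_j\preceq18I+Q^{-1}$. Thus $\|Q^{1/2}V_j^{\mathsf T}A^{-1}V_jQ^{1/2}\|\le73k$, which means $V_jQV_j^{\mathsf T}\preceq73kA$. It follows that $X_j\preceq138kA$. Now (4.3) gives
$$\tfrac12A\preceq\nabla^2\hat F\preceq305kA,$$
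so $\kappa_*\le610k\le K$. ∎

On the class in Theorem 4.2, Corollary 3.6 with parameter $2K$ and $U=p\ln(3np^3)$ matches the lower bound within a factor $O(\ln(np))$. The middle term can dominate by a polynomial factor. For $p=K^2$ and $\hat E=K^{3/2}$ it equals $K^{9/4}$, while the other two terms equal $K^2$.

## 5 CONCLUSIONS

This paper gave a decentralized primal-dual method that learns a common metric from gradients by two rank-one updates. Under smoothness and strong convexity alone, its matrices stay bounded and its global linear rate depends on $\sqrt{\kappa_*}$. This improves on the guarantee of [1]. At high accuracy it also improves on the optimal first-order bounds when $\kappa_*$ is much smaller than the Euclidean condition number. In the range of Theorem 4.2, its gradient complexity is optimal for deterministic methods up to a logarithmic factor.

The removal of the boundedness assumption applies to the new updates, and we do not claim it for the plain BFGS matrices of [1]. The lower bound concerns gradient evaluations, so the dimension-dependent terms in the round count may still be improvable. The constants have not been optimized, and the method has not been tested numerically.
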